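\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Cinit}{C^{\mathrm{init}}}
\newcommand{\Calg}{C^{\mathrm{alg}}}
\newcommand{\yc}{y_{\mathrm{c}}}
\DeclareMathOperator{\tr}{tr}

\title{Safe Online Reinforcement Learning in the Linear Quadratic Regulator: $\sqrt{T}$-Regret at the Finite-Variance Threshold}
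\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that learns under a safety constraint must be ready for disturbances larger than any it has seen. For a one-dimensional linear system with a known sub-gaussian noise distribution, Schiffer and Janson gave a safe algorithm with $\tilde O(\sqrt T)$ regret against truncated linear controllers. We show that the exact tail condition for safe learning is finite variance. For every noise distribution with finite variance, our algorithm is with high probability safe at all times and has $\tilde O(\sqrt T)$ regret against the best of all safe controllers. It is not told the distribution, it needs initial knowledge only of an accuracy independent of $T$, and it applies to one-step controllable systems of any dimension. Conversely, for every log-Lipschitz noise density with infinite variance, every algorithm eventually violates the constraint for almost all dynamics. We also determine, up to logarithms, the regret and the initial knowledge needed for a safety guarantee that is uniform over a moment class.
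\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
An online reinforcement learning algorithm that operates physical equipment has to respect safety limits while its model is still inaccurate. The hardest moments come just after a large disturbance. A large corrective control is then needed, and the error in the model is multiplied by the size of that control. Existing regret analyses of safe learning in the linear quadratic regulator (LQR) assume bounded or sub-gaussian noise, so that the worst disturbance is within a logarithmic factor of a typical one. This paper asks how heavy the noise can be.

\subsection{Setting and Motivation}
We use the model of Schiffer and Janson \cite{SJ25}. A linear system with unknown coefficients is driven by i.i.d.\ noise. The learner pays a quadratic cost and must keep the conditional mean of the next state in a known safe set at every step.

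A rough calculation suggests where the limit lies. After $t$ steps the model error is at best of order $t^{-1/2}$, and the largest of $t$ disturbances is almost surely $o(\sqrt t)$ exactly when the variance is finite. There are two obstacles to reaching this limit. First, an algorithm with $\sqrt T$ regret can afford only about $\sqrt t$ exploratory steps, which give accuracy $t^{-1/4}$. Second, confidence sets valid at all times lose an unbounded factor, and finite variance leaves no room for such a loss.

\subsection{Our Contribution}
We overcome both obstacles and prove a converse.

\begin{thm}[Informal]
If the noise has finite variance, then a one-step controllable system of any dimension can be learned safely with $\tilde O(\sqrt T)$ regret against the best safe controller, without knowing the noise distribution. If the noise has a log-Lipschitz density and infinite variance, then safe learning is impossible, even in one dimension.
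\end{thm}

The table compares our results with the main theorem of \cite{SJ25}.
\begin{center}
\begin{tabular}{lll}
\hline
 & \cite{SJ25} & This paper\\
\hline
Noise tails & sub-gaussian & finite variance\\
Noise distribution & known, bounded density & unknown, no density needed\\
Baseline & truncated linear controllers & all safe controllers\\
System & scalar & one-step controllable, any dimension\\
Safe set & interval & any convex body\\
Safety holds & up to a known horizon & for all time\\
\hline
\end{tabular}
\end{center}

With fewer than four moments, regret is measured against the baseline run on the same noise (Section \ref{sec:baseline}). In our main result, Theorem \ref{thm:main}, the required accuracy of the initial controller depends on the instance, and we show that it must. Theorem \ref{thm:uniform} is an explicit version under a bound on a higher moment. It implies the main theorem of \cite{SJ25} under that paper's own assumptions and definition of regret (Remark \ref{rem:recover}). Together these results settle, for one-step controllable systems, the question in \cite[Section 5]{SJ25} of whether $\tilde O(\sqrt T)$ regret is attainable for all noise distributions in higher dimensions.

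\subsection{Related Work}
Without constraints, $\tilde O(\sqrt T)$ regret goes back to \cite{AS11}, is attained by certainty equivalence \cite{MTR19}, and is optimal \cite{SF20}. Faradonbeh et al.\ \cite{FTM17} allow sub-Weibull noise in that setting.

With constraints and bounded noise, the work of Dean et al.\ \cite{Dean19} and Li et al.\ \cite{Li21} leads to $\tilde O(T^{2/3})$ regret against linear controllers. The closest papers to ours are \cite{SJ25} and its companion \cite{SJ24}. We take from them the model, the warm-up followed by doubling rounds, and the insight that enforcing the constraint provides exploration for free. Hutchinson, Jiang and Alizadeh \cite{HJA26} obtain $\tilde O(\sqrt T)$ regret in any dimension for Gaussian noise, per-step chance constraints and a linear baseline. They do not need one-step controllability, so neither result contains the other. Saligrama \cite{Sal26} proves impossibility results when the constraint limits the available information. Our lower bounds also use a stopped change of measure, but the obstruction comes from rare disturbances.

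Several of our tools are borrowed. Truncating responses according to their leverage comes from heavy-tailed linear bandits \cite{Shao18,Xue23}, and our confidence bound follows the potential argument of \cite{DHK08}. Shrinking an action toward a safe one is standard in safe bandits and is used for control in \cite{HJA26}. The hard family of dynamics in Theorem \ref{thm:price} is built as in \cite{SF20}. The truncated-mean argument in the proof of Theorem \ref{thm:converse} is classical \cite{Eri73}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $|v|_M^2=v^\top Mv$, and $\Ball(y,r)$ for a closed ball. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\lesssim$ hides factors that depend only on the dimensions and on the known constant $\kappa\ge1$ below.

\subsection{Dynamics and Cost}
The state $x_t\in\R^{n_x}$ and control $u_t\in\R^{n_u}$ satisfy $x_0=0$ and
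\[
x_{t+1}=y_t+w_t,\qquad y_t=A^*x_t+B^*u_t=\theta^*z_t,\qquad z_t=(x_t,u_t),
\]
where $\theta^*=[A^*\ B^*]$ is unknown. A controller $C$ chooses $u_t$ from the history and an independent random seed. For known $Q$ and $R$, its realized cost is
\[
\Cost_T(C)=\sum_{t<T}\big(|x_{t+1}|_Q^2+|u_t|_R^2\big).
\]

\begin{assum}\label{as:noise}
The $w_t$ are i.i.d.\ from an unknown distribution $\cD$ with $\E w=0$ and $\E|w|^2\le\kappa^2$. The eigenvalues of $Q$ and $R$ lie in $[\kappa^{-1},\kappa]$.
\end{assum}

\subsection{Safety Constraints}
\begin{definition}
The control $u_t$ is \emph{safe} if $y_t\in D$. A controller is safe if all its controls are.
\end{definition}

\begin{assum}\label{as:set}
The set $D$ is known, compact and convex, and $\Ball(\yc,\eta)\subseteq D\subseteq\Ball(0,\kappa)$ for known $\yc$ and $\eta\in(0,1]$. Also $\theta^*\in\Theta:=\{[A\ B]:\|[A\ B]\|\le\kappa,\ BB^\top\succeq\kappa^{-2}I\}$.
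\end{assum}

The condition on $B^*$ is one-step controllability. A controllable system with full-support noise has no safe controller without it. Indeed, if $v\ne0$ and $v^\top B^*=0$, then $v^\top A^*\ne0$, and so $v^\top y_1=v^\top A^*x_1$ is unbounded.

\subsection{Baseline Class}\label{sec:baseline}
The baseline class consists of all controllers that know $(\theta^*,\cD)$ and are safe almost surely. Let $\mathrm{OPT}_T$ be the infimum of $\E\Cost_T$ over this class. Lemmas \ref{lem:exist} and \ref{lem:cost} construct a stationary controller $C^*$ in the class with $\E\Cost_T(C^*)-\mathrm{OPT}_T\lesssim1$ for all $T$. We define
\[
\Reg_T=\Cost_T(\Calg)-\Cost_T(C^*),\qquad \Reg^{\E}_T=\Cost_T(\Calg)-\mathrm{OPT}_T,
\]
where $\Calg$ and $C^*$ are driven by the same noise. The second quantity is the regret of \cite{SJ25} with a larger baseline class. With fewer than four moments it can be polynomially larger than $\sqrt T$ even for $C^*$ itself, because $\sum_t|w_t|^2$ fluctuates. In that range we use the first.

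\subsection{Initial Uncertainty}
\begin{assum}\label{as:init}
We are given a controller $\Cinit$ with $|\Cinit(x)|\le\kappa(1+|x|)$. For some set $\cW$, it satisfies $\Ball(A^*x+B^*\Cinit(x),\eta)\subseteq D$ for all $x\in\{0\}\cup(D+\cW)$.
\end{assum}
If $\cW=\Ball(0,\varrho)$, we say that $\Cinit$ has \emph{radius} $\varrho$. After adjusting $\kappa$ and $\eta$, such a controller can be built from any estimate of $\theta^*$ whose error is a small multiple of $\eta/(1+\varrho)$, by aiming at $\yc$.

\subsection{Problem Statement}
\begin{problem}[Safe LQR Learning]
Under Assumptions \ref{as:noise}--\ref{as:init}, and given $\delta\in(0,1/2]$, find an algorithm that with probability at least $1-\delta$ is safe at all times and has low regret at every large horizon.
\end{problem}

\section{Theoretical Results}\label{sec:results}

Our main result needs no condition on the noise beyond Assumption \ref{as:noise}.

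\begin{thm}\label{thm:main}
Fix $\delta\in(0,1/2]$ and an instance satisfying Assumptions \ref{as:noise} and \ref{as:set}. There is a finite $\varrho_0$ such that the following holds for every $\varrho\ge\varrho_0$ and every initial controller of radius $\varrho$. With probability at least $1-\delta$, Algorithm \ref{alg} with schedule \eqref{eq:sched1} is safe at all times and
\[
\Reg_T\lesssim\sqrt T\,\big(\varrho+\eta^{-4}\log^2(T/\delta)\big)\qquad\text{for all }T\ge2\varrho^2.
\]
If $\E|w|^4<\infty$, the same holds for $\Reg_T^{\E}$.
\end{thm}

Finite variance cannot be replaced by any weaker tail condition.

\begin{thm}\label{thm:converse}
Let $x_{t+1}=ax_t+u_t+w_t$ be scalar and let $D\subseteq[-\kappa,\kappa]$. Suppose that $\E w^2=\infty$ and that $w$ has a positive density $f$ with $\log f$ Lipschitz. For every algorithm, even one that knows $f$, the probability of being safe at all times is zero for Lebesgue-almost every $a$.
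\end{thm}

An initial controller of finite radius does not help, since one such controller serves a whole interval of values of $a$. For example, under Student noise with $\nu$ degrees of freedom, safe learning is possible if and only if $\nu>2$.

Under a bound on a higher moment, the guarantee becomes explicit and uniform.

\begin{thm}\label{thm:uniform}
Suppose Assumptions \ref{as:noise}--\ref{as:init} hold and $\E|w|^p\le\kappa^p$ for a known $p>2$. Run Algorithm \ref{alg} with schedule \eqref{eq:sched2}, whose warm-up has length $T_0=\tilde O\big(\eta^{-12}+(\eta^{-3p}/\delta)^{2/(p-2)}\big)$. With probability at least $1-\delta-T_0\P(w\notin\cW)$, it is safe at all times and, for all $T\ge T_0$,
\[
\max\big(\Reg_T,\Reg_T^{\E}\big)\lesssim\eta^{-6}\big(\sqrt T+(T/\delta)^{2/p}\big)\log^4(T/\delta).
\]
Here the hidden constants also depend on $p$.
\end{thm}

\begin{remark}\label{rem:recover}
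In the setting of \cite{SJ25}, our assumptions hold with $\eta$ of order $1/\log T$ and $\P(w\notin\cW)\le2T^{-4}$, after clipping $\Cinit$ outside its domain. Take $p=8$ and $\delta=1/(T\log T)$. Theorem \ref{thm:uniform} then gives safety and $\Reg_T^{\E}=\tilde O(\sqrt T)$ with probability $1-o(1/T)$. Truncated linear controllers belong to our baseline class, so this implies the main theorem of \cite{SJ25}.
\end{remark}

The term $(T/\delta)^{2/p}$ is the price of uniform safety. It must be paid even when the actual noise is bounded. For $\varrho\ge1$, let $\mathcal P(p,\varrho)$ be the scalar instances with
\[
Q=1,\quad R=2,\quad D=[-2,2],\quad \Cinit(x)=-x,\quad \theta_\Delta=(1+\tfrac\Delta2,\,1+\Delta),\quad 0\le\Delta\le\tfrac1{2\varrho},
\]
and any mean-zero noise with $\E|w|^p\le2^p$. They satisfy our assumptions with $\kappa=2$, $\eta=1$ and radius $\varrho$. Let $f_0(w)=\cos^2(\pi w/2)$ on $[-1,1]$.

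\begin{thm}\label{thm:price}
There is an absolute constant $c>0$ with the following property. Let $p\ge2$ and $T\ge2$, and suppose an algorithm is safe for $T$ steps with probability at least $1-\delta$ on every instance in $\mathcal P(p,\varrho)$.
\begin{enumerate}
\item[(a)] Let $\mathcal R=\max(\sqrt T,(T/\delta)^{2/p})$. If $\delta\le c$ and $\varrho^2\le c\mathcal R$, then $\P(\Reg_T\ge c\mathcal R)\ge1/3$ on some instance with noise density $f_0$.
\item[(b)] If $T\ge3\varrho^2$, then $\delta\ge2000^{-p}\varrho^{2-p}/10$.
\end{enumerate}
\end{thm}

For fixed $\eta$, Theorem \ref{thm:uniform} has failure probability at most $2\delta$ once $\varrho\ge\kappa(T_0/\delta)^{1/p}=\tilde O(\delta^{-1/(p-2)})$. Its regret and its radius are therefore both optimal up to logarithms. Part (b) with $p=2$ shows that $\varrho_0$ in Theorem \ref{thm:main} must depend on the instance.

The upper bounds use three properties of the optimal safe controller. For $\theta=[A\ B]\in\Theta$, put
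\[
G=(BR^{-1}B^\top)^{-1},\qquad F=GA,\qquad P=Q+A^\top GA,\qquad H=P+G,
\]
and $U_\theta(x,y)=R^{-1}B^\top G(y-Ax)$. These matrices are bounded and Lipschitz on $\Theta$, as is $G^{-1}$. The control $U_\theta(x,y)$ is the cheapest one that aims at $y$. It is $R$-orthogonal to $\ker B$, so
\begin{equation}\label{eq:pyth}
Ax+Bu=y\quad\Longrightarrow\quad|u|_R^2=|y-Ax|_G^2+|u-U_\theta(x,y)|_R^2.
\end{equation}

\begin{lemma}\label{lem:exist}
Let $\theta\in\Theta$, and let $w$ have any distribution with a finite second moment. There is a unique continuous map $\pi:\R^{n_x}\to D$ with the following property. For $\mu(y)=\E\pi(y+w)$, there is a function $\phi$ on $D$ with $\nabla\phi=F^\top\mu$ such that $\pi(x)$ minimizes
\begin{equation}\label{eq:Psi}
\Psi(x,y)=y^\top Hy-2y^\top Fx-2\phi(y)
\end{equation}
over $y\in D$, and $\Psi(x,y)-|y|_Q^2$ is convex in $y$. The Lipschitz constant of $\pi$ is $\lesssim1$.
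\end{lemma}

We call $\pi$ the \emph{target map}. From now on, undecorated symbols refer to $(\theta^*,\cD)$, and $C^*(x)=U_{\theta^*}(x,\pi(x))$. Put $\omega_0=1$ and $\omega_t=1+|w_{t-1}|$. The \emph{gap} of a safe control is
\[
g_t=\Psi(x_t,y_t)-\Psi(x_t,\pi(x_t))+|u_t-U_{\theta^*}(x_t,y_t)|_R^2\ge0.
\]

\begin{lemma}\label{lem:cost}
There is a constant $\gamma$ such that, for every controller, on the event that $u_0,\dots,u_{T-1}$ are safe,
\[
\Cost_T=\sum_{t<T}(g_t+m_t)+\Xi_T+r_T,\qquad \Xi_T=\sum_{t<T}\big(|w_t|_P^2-2\gamma\big)-|A^*w_{T-1}|_G^2.
\]
Here the $m_t$ are martingale differences, $|m_t|\lesssim\omega_{t+1}$, and $|r_T|\lesssim\omega_T$.
\end{lemma}

The term $\Xi_T$ is the same for all controllers, and $C^*$ has zero gaps. Hence both $\mathrm{OPT}_T$ and $\E\Cost_T(C^*)$ are within a constant of $\E\Xi_T$.

\begin{lemma}\label{lem:cont}
Let $\hat\pi$ be the target map of $(\hat\theta,\hat\cD)$, where $\hat\theta\in\Theta$ and $\E_{\hat\cD}|w|^2\lesssim1$. Put
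$\epsilon=\|\hat\theta-\theta^*\|+\sup_{y\in D}|\mu(y)-\E_{\hat\cD}\pi(y+w)|$. Then for all $x$,
\[
\Psi(x,\hat\pi(x))-\Psi(x,\pi(x))\lesssim\epsilon^2(1+|x|)^2.
\]
\end{lemma}

These lemmas are proved in Appendix \ref{app:lemmas}.

\section{Proof Sketch of Theorem \ref{thm:main}}

The letter $N$ always denotes a power of two. After a warm-up of length $T_0$, also a power of two, \emph{round} $N\ge T_0$ consists of the times $N\le t<2N$. Let $\ell_N=\log_2(N/\delta)$. A schedule $(T_0,(L_N))$ is \emph{admissible} if, for all $N\ge T_0$,
\[
c_2\eta^{-4}\ell_N^2\sqrt N\le L_N\le N\qquad\text{and}\qquad L_N\le L_{2N}\le32L_N.
\]
Put $\lambda_N=c_0\eta^4L_N$ and $\beta_N=c_1\ell_N$. The constants $c_0,c_1,c_2,c_3$ depend only on the dimensions and $\kappa$, and are chosen in that order in the proofs. We use two schedules:
\begin{align}
L_N&=\sqrt N\max\big(\sqrt{T_0},\,c_2\eta^{-4}\ell_N^2\big), && T_0\in[\varrho^2,2\varrho^2);\label{eq:sched1}\\
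L_N&=c_3\eta^{-6}\ell_N^2\big(\sqrt N+\Lambda_N^2\big), && \Lambda_N=(N\ell_N^2/\delta)^{1/p}.\label{eq:sched2}
\end{align}
In \eqref{eq:sched2}, $T_0$ is the least power of two such that $L_N\le N$ for all $N\ge T_0$.

The estimator clips each observation according to its leverage. Let
\[
V_t=\lambda_{T_0}I+\sum_{s<t}z_sz_s^\top,\qquad h_t=|z_t|_{V_{t+1}^{-1}}\in[0,1).
\]
Let $\tilde x_{t+1}$ be the projection of $x_{t+1}$ onto $\Ball(0,\kappa+1/h_t)$, with $1/0=\infty$. Define
\[
\hat\theta_t\in\operatorname*{arg\,min}_{\theta\in\Theta}\sum_{s<t}|\tilde x_{s+1}-\theta z_s|^2,\qquad Z_t(y)=\big(x_t,U_{\hat\theta_t}(x_t,y)\big),
\]
so that $\hat\theta_tZ_t(y)=y$. Let $\xi_t$ be independent and uniform on the unit sphere of $\R^{n_u}$.

\begin{algorithm}[ht]
\caption{Safe LQR learning with finite variance}\label{alg}
For $t<T_0$, use $u_t=\Cinit(x_t)+\frac{\eta}{2\kappa}\xi_t$. Then, in each round $N=T_0,2T_0,\dots$:
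\begin{enumerate}
\item Let $\hat\cD_N$ be the empirical distribution of the residuals $x_{s+1}-\hat\theta_Nz_s$, $s<N$. Let $\pi_N$ be the target map of $(\hat\theta_N,\hat\cD_N)$.
\item \emph{Explore.} For the first $\lceil L_N\rceil$ steps, use $u_t=U_{\hat\theta_t}(x_t,\yc)+\frac{\eta}{2\kappa}\xi_t$.
\item \emph{Exploit.} At each remaining step, put $y(\alpha)=(1-\alpha)\pi_N(x_t)+\alpha\yc$. Let $\alpha_t$ be the least $\alpha\in[0,1]$ with
$\beta_N|Z_t(y(\alpha))|_{V_t^{-1}}\le\alpha\eta$, or $\alpha_t=1$ if there is none. Use $u_t=U_{\hat\theta_t}(x_t,y(\alpha_t))$.
\end{enumerate}
\end{algorithm}

\paragraph{Regret before the first violation}
Exploration gives model error about $N^{-1/4}$. By Lemma \ref{lem:cont}, this costs about $N^{-1/2}$ per step. The safety margin has a first-order cost, but it is proportional to $h_t$, and $\sum_th_t^2$ is logarithmic. No distinction between tight and loose constraints is needed.

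\paragraph{The directions that matter are learned for free}
By strong convexity, low regret forces $z_t$ to track a stationary optimal trajectory. The directions spanned by that trajectory are therefore learned at rate $N^{-1/2}$. After a large disturbance, the optimal controller must itself cancel all but a bounded part of it. So the large part of the required state--control pair lies in the well-learned directions, up to a second-order error.

\paragraph{Removing the logarithm}
The algorithm may meet disturbances so large that the confidence set certifies no target. It then aims at $\yc$. At each fixed time, its normalized estimation error has exponential tails and, up to a bounded term, is independent of the latest disturbance. The failure probabilities are thus bounded by a series $\sum_NN\,\P(X(1+|w|)>\sqrt N)$, where $X$ is square integrable and independent of $w$. This series converges whenever $\E|w|^2<\infty$.

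\section{Discussion}
The proofs leave several things open. We have not optimized the logarithms or the powers of $\eta$, and we make no claim about the cost of computing $\hat\theta_t$ or $\pi_N$. The radius $\varrho_0$ comes from limit theorems and is not explicit. Theorem \ref{thm:converse} needs some regularity of the noise, since lattice-valued noise can reveal the dynamics exactly, but log-Lipschitz continuity may be more than is required. Finally, we do not treat input constraints or systems that need several steps to return to the safe set.

\appendix

\section{Notation}
\begin{itemize}
\item $\E_t$ is expectation given $w_0,\dots,w_{t-1}$ and all auxiliary randomness used through time $t$.
\item $\tau$ is the first time at which the algorithm's control is unsafe. Algorithm \ref{alg} always has $|u_t|\lesssim1+|x_t|$. Hence $|z_t|\lesssim\omega_t$ and $|Z_t(y)|\lesssim\omega_t$ for $t\le\tau$ and $y\in D$.
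\item $\mathcal I_N$ is the deterministic set of warm-up and exploration times before $2N$, and $\bar L_N=|\mathcal I_N|$.
\item $\tilde w_t=\tilde x_{t+1}-y_t$ and $S_t=\sum_{s<t}\tilde w_sz_s^\top$.
\item $\epsilon_N=\beta_N/\sqrt{\lambda_N}$. We take $c_0\le1$, $c_1\ge4$ and $c_2\ge64/c_0$. Then $\ell_N^2\sqrt N\le\lambda_N\le N$ and $\epsilon_N^2\lesssim N^{-1/2}$.
\item A claim holds \emph{with high probability} (w.h.p.) if it fails for round $N$ with probability at most $\delta/(10N)$. Since $T_0\ge4$, it then holds for all rounds outside an event of probability $\delta/20$.
\end{itemize}

\section{Proofs of Lemmas \ref{lem:exist}, \ref{lem:cost} and \ref{lem:cont}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:exist}}
Let $\mathcal M$ be the set of maps $\mu:D\to D$ such that $F^\top\mu$ is the gradient of some $\phi$ and
\[
|\mu(y)-\mu(y')|_G\le|A(y-y')|_G\qquad\text{for all }y,y'\in D.
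\]
This set contains the constant maps and is convex. It is closed under uniform limits, so it is compact by the Arzel\`a--Ascoli theorem.

For $\mu\in\mathcal M$, define $\Psi$ by \eqref{eq:Psi}. With $d=y-y'$ we have $\langle F^\top(\mu(y)-\mu(y')),d\rangle\le|Ad|_G^2$. Thus $\Psi(x,y)-|y|^2_{Q+G}$ is convex in $y$. So $\Psi(x,\cdot)$ has a unique minimizer $y=\pi_\mu(x)$ on $D$, characterized by
\begin{equation}\label{eq:VI}
\langle Hy-Fx-F^\top\mu(y),\,y'-y\rangle\ge0\qquad\text{for all }y'\in D.
\end{equation}
Adding \eqref{eq:VI} for $(x,\mu)$ and $(x',\mu')$ shows that $d=\pi_\mu(x)-\pi_{\mu'}(x')$ satisfies
\[
|d|_{Q+G}^2\le|A(x-x')|_G\,|d|_G+\|F\|\,\|\mu-\mu'\|_\infty|d|.
\]
Hence $|\pi_\mu(x)-\pi_\mu(x')|_G\le|A(x-x')|_G$, and $\mu\mapsto\pi_\mu$ is continuous in the uniform norm.

By Danskin's theorem, $\psi(x)=-\frac12\min_{y\in D}\Psi(x,y)$ has the bounded gradient $F^\top\pi_\mu(x)$. Therefore $F^\top\E\pi_\mu(y+w)$ is the gradient of $\E\psi(y+w)$. It follows that $\mu\mapsto\E\pi_\mu(\cdot+w)$ maps $\mathcal M$ continuously into itself. Schauder's theorem gives a fixed point, which proves existence. Uniqueness is the case $\epsilon=0$ of \eqref{eq:mu} below, whose proof uses only \eqref{eq:VI} and $\mu=\E\pi(\cdot+w)$. \qed

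\subsection{Proof of Lemma \ref{lem:cost}}
The functions $\phi(y)$ and $\E\psi(y+w)$ have the same gradient on $D$, so $\phi(y)=\E\psi(y+w)-\gamma$ for a constant $\gamma$. If $y_t\in D$, put
\[
m_t=2y_t^\top Pw_t-2\big(\psi(x_{t+1})-\E_t\psi(x_{t+1})\big),
\]
and otherwise put $m_t=0$. Then $\E_tm_t=0$, and $|m_t|\lesssim\omega_{t+1}$ because $\psi$ is Lipschitz. For a safe control, \eqref{eq:pyth} gives
\begin{align*}
&|x_{t+1}|_Q^2+|u_t|_R^2+|A^*x_{t+1}|_G^2-|A^*x_t|_G^2\\
&\qquad=|y_t+w_t|_P^2+|y_t|_G^2-2y_t^\top Fx_t+|u_t-U_{\theta^*}(x_t,y_t)|_R^2\\
&\qquad=g_t-2\psi(x_t)+2\phi(y_t)+2y_t^\top Pw_t+|w_t|_P^2\\
&\qquad=g_t+m_t+|w_t|_P^2-2\gamma+2\psi(x_{t+1})-2\psi(x_t).
\end{align*}
Sum over $t<T$. The remainder is $r_T=2\psi(x_T)-2\psi(0)+|A^*w_{T-1}|_G^2-|A^*x_T|_G^2$. Since $|x_T-w_{T-1}|\le\kappa$, we have $|r_T|\lesssim\omega_T$. \qed

\subsection{Proof of Lemma \ref{lem:cont}}
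Hats denote the objects of Lemma \ref{lem:exist} for $(\hat\theta,\hat\cD)$. We first show that
\begin{equation}\label{eq:mu}
\|\mu-\hat\mu\|_\infty\lesssim\epsilon.
\end{equation}
Fix $y\in D$ and let $v_1,v_2,\dots$ be i.i.d.\ from $\hat\cD$. Starting at $Y_0=\hat Y_0=y$, define
\[
Y_j=\pi(Y_{j-1}+v_j),\qquad\hat Y_j=\hat\pi(\hat Y_{j-1}+v_j),\qquad d_j=Y_j-\hat Y_j.
\]
Given $v_1,\dots,v_j$, the mean of $\hat Y_{j+1}$ is $\hat\mu(\hat Y_j)$, and the mean of $Y_{j+1}$ is within $\epsilon$ of $\mu(Y_j)$. Add \eqref{eq:VI} for the two models, and replace $\hat H,\hat F$ by $H,F$. This gives
\[
\big\langle Hd_j-Fd_{j-1}-F^\top\E[d_{j+1}\mid v_1,\dots,v_j],\,d_j\big\rangle\lesssim\epsilon(1+|v_j|)|d_j|.
\]
Put $a_j=\E|d_j|_G^2$ and $b_j=\E|A^*d_j|_G^2$, so that $2\E\langle Fd_{j-1},d_j\rangle\le b_{j-1}+a_j$. Take expectations, and bound the right side by $\frac12\E|d_j|_Q^2$ plus a constant times $\epsilon^2$. Choosing a constant $c>0$ with $cG\preceq Q$, we obtain
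\[
(1+c)a_j-a_{j+1}+b_j-b_{j-1}\lesssim\epsilon^2.
\]
Multiply by $(1+c)^{-j}$ and sum over $j\ge1$. Both sequences are bounded. The $a$ terms telescope to $a_1$, and the $b$ terms have a nonnegative sum because $b_0=0$. So $a_1\lesssim\epsilon^2$. Since $|\mu(y)-\hat\mu(y)|\le\epsilon+\E|d_1|$, this proves \eqref{eq:mu}.

By \eqref{eq:mu}, $|\nabla_y\Psi(x,y)-\nabla_y\hat\Psi(x,y)|\lesssim\epsilon(1+|x|)$ on $D$. Let $\hat y=\hat\pi(x)$ and $d=\hat y-\pi(x)$. Optimality of $\hat y$ gives $\langle\nabla_y\hat\Psi(x,\hat y),d\rangle\le0$. By strong convexity,
\[
\Psi(x,\hat y)-\Psi(x,\pi(x))\le\langle\nabla_y\Psi(x,\hat y)-\nabla_y\hat\Psi(x,\hat y),d\rangle-|d|_Q^2\lesssim\epsilon^2(1+|x|)^2.
\]
This is the claim. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $E_0$ be the event that $w_t\in\cW$ for all $t<T_0$ and that, for every round $N$,
\begin{equation}\label{eq:E0}
\sum_{t\le2N}\omega_t^2\le40\kappa^2N,\qquad\sum_{t\in\mathcal I_N}\omega_t^2\le40\kappa^2\bar L_N.
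\end{equation}
For any fixed controller, apply Lemma \ref{lem:scalar} to $\pm m_t$ with $v=\sqrt{\ell_N/N}$. It shows that w.h.p., on $E_0$,
\begin{equation}\label{eq:mart}
\Big|\sum_{t<T}m_t\Big|+|r_T|\lesssim\sqrt{N\ell_N}\le L_N
\end{equation}
for all $T\le2N$ such that the first $T$ controls are safe.

\begin{proposition}\label{prop}
For any admissible schedule there is an event $E_1$, with $\P(E_1)\ge1-\delta/4$, such that the following holds on $E_0\cap E_1$. We have $\tau\ge T_0$, and for every round $N\le\tau$:
\begin{enumerate}
\item[(a)] If $N\le t<2N$ and $t\le\tau$, then $V_t\succeq\lambda_NI$ and
\[
\|(\hat\theta_t-\theta^*)V_t^{1/2}\|_F\le4\|S_tV_t^{-1/2}\|_F\le\beta_N.
\]
In particular, $\|\hat\theta_t-\theta^*\|\le\epsilon_N$.
\item[(b)] If $T\le\min(\tau,2N)$, then each of $\sum_{t<T}g_t$, $\Reg_T$ and $\Reg_T^{\E}-\sum_{t<T}(|w_t|_P^2-\E|w|_P^2)$ is $\lesssim\bar L_N$.
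\item[(c)] If $\tau<2N$, then $|(\hat\theta_\tau-\theta^*)Z_\tau(\yc)|>\eta/2$.
\end{enumerate}
\end{proposition}
Proposition \ref{prop} is proved in Appendix \ref{app:prop}. In the rest of this section, limits are as $\varrho\to\infty$. The constants $K,K_0$ may depend on the instance, but not on $\varrho$, $\Cinit$, $N$ or $t$. The value of $K$ may change from line to line.

For large $\varrho$, schedule \eqref{eq:sched1} is admissible and $L_{T_0}=T_0$. Since $L_N/\sqrt N$ is nondecreasing, $\bar L_N\lesssim L_N$. Finite variance gives $T_0\P(|w|>\varrho)\to0$. Apart from the term $\omega_0=1$, each family of sums in \eqref{eq:E0} consists of partial sums of an i.i.d.\ sequence with mean at most $4\kappa^2$, and each sum has at least $T_0-1$ terms. So $\P(E_0)\to1$ by the strong law.

On $E_0\cap E_1\cap\{\tau=\infty\}$, part (b) gives the stated bound on $\Reg_T$. If $\E|w|^4<\infty$, the law of the iterated logarithm shows that, with probability tending to one, $\sum_{t<T}(|w_t|_P^2-\E|w|_P^2)\le\sqrt T\log T$ for all $T\ge T_0$. This gives the bound on $\Reg_T^{\E}$. It remains to bound $\P(\tau<\infty)$.

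\paragraph{Step 1: the shape of $V_t$.}
The Markov chain $x\mapsto\pi(x)+w$ is Feller, and its transition laws form a tight family because $\pi$ is bounded. Its invariant laws therefore form a nonempty compact convex set, and any extreme point is ergodic. Fix one, and draw $x^\circ$ from it independently of everything else.

Let $C^\circ$ start at $x_0^\circ=0$, use $U_{\theta^*}(0,\pi(x^\circ))$ at time $0$, and follow $C^*$ afterwards, with the same noise as the algorithm. It is safe and its total gap is $\lesssim1$. Its state--control pairs $z_s^\circ$, $s\ge1$, are stationary and ergodic. They lie almost surely in the range of $\Sigma=\E z_1^\circ z_1^{\circ\top}$. By the ergodic theorem, with probability tending to one,
\begin{equation}\label{eq:erg}
\tfrac12N\Sigma\preceq\sum_{1\le s<N}z_s^\circ z_s^{\circ\top}\preceq2N\Sigma\qquad\text{for all }N\ge T_0.
\end{equation}
Let $C^{\mathrm{mid}}$ use the controls $(u_s+u_s^\circ)/2$. Its states are $(x_s+x_s^\circ)/2$, and it is safe before $\tau$ because $D$ is convex. Let $E$ be the intersection of $E_0$, $E_1$, \eqref{eq:erg}, and the events \eqref{eq:mart} for $C^\circ$ and $C^{\mathrm{mid}}$. Then $\P(E)\ge1-\delta/2$ for large $\varrho$.

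Work on $E$, and let $N\le t\le\min(\tau,2N)$. By the parallelogram law,
\[
\tfrac14\sum_{s<t}\big(|x_{s+1}-x^\circ_{s+1}|_Q^2+|u_s-u_s^\circ|_R^2\big)=\tfrac12\Cost_t(\Calg)+\tfrac12\Cost_t(C^\circ)-\Cost_t(C^{\mathrm{mid}}).
\]
Expand the right side by Lemma \ref{lem:cost}. The term $\Xi_t$ cancels, and the gaps of $C^{\mathrm{mid}}$ are nonnegative. Part (b) and \eqref{eq:mart} then give $\sum_{s<t}|z_s-z_s^\circ|^2\lesssim L_N$. With \eqref{eq:erg}, this yields
\[
\tfrac14N\Sigma-KL_NI\preceq V_t\preceq8N\Sigma+KL_NI.
\]
We also have $V_t\succeq c_0\eta^4L_NI$. So the deterministic matrix $W_N=N\Sigma+L_NI$ satisfies
\begin{equation}\label{eq:shape}
K_0^{-1}W_N\preceq V_t\preceq K_0W_N\qquad\text{for }N\le t\le\min(\tau,2N).
\end{equation}

\paragraph{Step 2: an error bound without logarithms.}
If $y_s\in D$, the projection defining $\tilde x_{s+1}$ fixes $y_s$, and $|\tilde w_s-w_s|\le(|w_s|-1/h_s)_+\le h_s|w_s|^2$. Hence, for $s<\tau$,
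\begin{equation}\label{eq:clip}
|\tilde w_s|\le|w_s|,\qquad h_s|\tilde w_s|\le3\kappa,\qquad|\E_s\tilde w_s|\le\kappa^2h_s.
\end{equation}
Also $h_s^2=1-\det V_s/\det V_{s+1}$, so
\begin{equation}\label{eq:pot}
\sum_{t'\le s<t}h_s^2\le\log(\det V_t/\det V_{t'}).
\end{equation}
These two displays hold for every schedule and do not use $E$.

On the whole probability space, define the martingale
\[
M^N_t=\sum_{s<t}\mathbf 1\{s<\tau,\ V_{s+1}\preceq K_0W_N\}\,(\tilde w_s-\E_s\tilde w_s)z_s^\top W_N^{-1/2}.
\]
When the indicator is one, $|z_s|_{W_N^{-1}}\le\sqrt{K_0}\,h_s$. So the increments are bounded by $K$, by \eqref{eq:clip}. The sum of $|z_s|^2_{W_N^{-1}}$ over these times is at most $K_0(n_x+n_u)$, so the conditional variances sum to at most $K$. Lemma \ref{lem:freedman}, applied to each entry, gives $\P(\|M_t^N\|_F>r)\le Ke^{-r/K}$ for all $r,t,N$. Thus every $1+\|M_t^N\|_F$ is stochastically dominated by one random variable $X$ with $\E X^2<\infty$.

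Return to $E$, and let $N\le t<2N$ with $t\le\tau$. By \eqref{eq:shape}, all indicators in $M_t^N$ equal one. So \eqref{eq:clip} gives
\[
\|S_tW_N^{-1/2}-M_t^N\|_F\le\kappa^2\sum_{s<t}h_s|z_s|_{W_N^{-1}}.
\]
Consider the times $s<t$ in a round $N'\le N$. By \eqref{eq:shape} and \eqref{eq:pot}, the sums over these times satisfy
\[
\sum h_s^2\le K,\qquad\sum|z_s|^2_{W_N^{-1}}\le K_0\tr(W_N^{-1}W_{N'})\le K\sqrt{N'/N}.
\]
The same bounds hold for the warm-up with $N'=T_0$, because $L_{T_0}=T_0$ implies $W_{T_0}\preceq KV_0$. By Cauchy--Schwarz, the total is at most $K\sum_{N'\le N}(N'/N)^{1/4}\le K$. Combining this with part (a), \eqref{eq:shape} and the bound on the last increment of $M^N$, we get
\begin{equation}\label{eq:nolog}
\|(\hat\theta_t-\theta^*)W_N^{1/2}\|_F\le K\big(1+\|M^N_{t-1}\|_F\big).
\end{equation}

\paragraph{Step 3: summing the failure probabilities.}
Suppose that $E$ holds and $t=\tau$ lies in round $N$. Both $x_t-x_t^\circ=y_{t-1}-y_{t-1}^\circ$ and $\yc-y_t^\circ$ have norm at most $2\kappa$. Since $U_\theta$ is linear in $(x,y)$ and Lipschitz in $\theta$,
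\[
|Z_t(\yc)-z_t^\circ|\lesssim1+\epsilon_N\omega_t.
\]
Because $z_t^\circ$ lies in the range of $\Sigma$, we have $|z_t^\circ|_{W_N^{-1}}\le K\omega_t/\sqrt N$. Parts (a) and (c), together with \eqref{eq:nolog}, now give
\[
\frac\eta2<K\big(1+\|M_{t-1}^N\|_F\big)\frac{\omega_t}{\sqrt N}+K\epsilon_N+K\epsilon_N^2\omega_t.
\]
Recall that $\epsilon_N^2\lesssim N^{-1/2}$. The last term is therefore absorbed by the first, and the middle term is at most $\eta/4$ for large $\varrho$. Hence $K(1+\|M_{t-1}^N\|_F)\,\omega_t>\sqrt N$.

The variable $M_{t-1}^N$ is independent of $\omega_t=1+|w_{t-1}|$. Put $Y=KX(1+|w|)$, with $X$ and $w$ independent. A union bound over $t$ gives
\[
\P(E\cap\{\tau<\infty\})\le\sum_{N\ge T_0}N\,\P(Y^2>N)\le2\,\E\big[Y^2\mathbf 1\{Y^2>T_0\}\big],
\]
where the sum is over powers of two. The right side tends to zero because $\E Y^2<\infty$. The total failure probability is thus below $\delta$ for all large $\varrho$. \qed

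\section{Proof of Proposition \ref{prop}}\label{app:prop}

The perturbation $\frac\eta{2\kappa}\xi_t$ moves $y_t$ by at most $\eta/2$. So on $E_0$, Assumption \ref{as:init} and induction give $\tau\ge T_0$. We let $E_1$ be the intersection of five high-probability events: \eqref{eq:mart} for $\Calg$ and for $C^*$, and one event from each of the next three subsections.

\subsection{Excitation}
We show that w.h.p., if $N\le\tau$, then $\sum_{s<N}z_sz_s^\top\succeq\lambda_NI$.

Before time $N$ there is a block of at least $L_N/32$ consecutive perturbed steps. It is the warm-up if $N=T_0$, and the exploration phase of round $N/2$ otherwise. In this block, write $u_t=\bar u_t+\sigma\xi_t$ with $\sigma=\eta/(2\kappa)$. Split the block into disjoint pairs $(t-1,t)$. For each pair, put
\[
X_t=z_tz_t^\top\mathbf 1\{|w_{t-1}|\le2\kappa\}\qquad\text{if }|A^*x_{t-1}+B^*\bar u_{t-1}|\le2\kappa,
\]
and put $X_t=I$ otherwise. The second case does not occur when $N\le\tau$.

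In the first case, $|w_{t-1}|\le2\kappa$ implies $|x_t|,|\bar u_t|\lesssim1$. So $\|X_t\|\lesssim1$. For a unit vector $v=(v_1,v_2)$, the average of $(v^\top z_t)^2$ over $\xi_t$ is then
\[
(v_1^\top x_t+v_2^\top\bar u_t)^2+\sigma^2|v_2|^2/n_u\gtrsim\sigma^2\big((v_1^\top x_t)^2+|v_2|^2\big).
\]
The average of $(v_1^\top x_t)^2$ over $\xi_{t-1}$ is at least $\sigma^2|B^{*\top}v_1|^2/n_u$, and $\P(|w|\le2\kappa)\ge3/4$. So in both cases, given $(w_s,\xi_s)_{s<t-1}$, the mean of $X_t$ has least eigenvalue $\gtrsim\eta^4$.

By Lemma \ref{lem:matrix}, w.h.p.\ $\sum X_t\succeq(c\eta^4L_N-c'\ell_N)I$, where $c,c'>0$ depend only on the dimensions and $\kappa$. Take $c_0=\min(1,c/2)$ and $c_2\ge2c'/c$.

\subsection{Proof of part (a)}
Let $\Delta=\hat\theta_t-\theta^*$. Comparing $\hat\theta_t$ with $\theta^*$ in the least-squares objective gives
\[
\sum_{s<t}|\Delta z_s|^2\le2\tr(\Delta S_t^\top)\le2\|\Delta V_t^{1/2}\|_F\|S_tV_t^{-1/2}\|_F.
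\]
By the excitation bound, the left side is at least $\frac12\|\Delta V_t^{1/2}\|_F^2$. This proves the first inequality.

For the second, put $\Phi_t=\|S_tV_t^{-1/2}\|_F^2$ and $k_t=S_tV_{t+1}^{-1}z_t$, so that $|k_t|\le h_t\sqrt{\Phi_t}$. The Sherman--Morrison formula gives $V_t^{-1}\succeq V_{t+1}^{-1}+V_{t+1}^{-1}z_tz_t^\top V_{t+1}^{-1}$. Hence
\[
\Phi_{t+1}\le\Phi_t-|k_t|^2+\chi_t,\qquad\chi_t=2\langle k_t,\tilde w_t\rangle+h_t^2|\tilde w_t|^2.
\]
Let $\beta=\beta_N/4\ge1$. While $t<\tau$ and $\Phi_t\le\beta^2$, \eqref{eq:clip} implies
\[
|\chi_t|\lesssim\beta,\qquad\E_t\chi_t-\tfrac12|k_t|^2\lesssim h_t^2,\qquad\E_t\chi_t^2\lesssim|k_t|^2+h_t^2.
\]
Use $e^x\le1+x+x^2$ for $|x|\le1$. For $v=c/\beta$ with $c$ a small constant, we get $\E_te^{v\chi_t}\le\exp(v|k_t|^2+vc'h_t^2)$. Therefore
\[
\exp\Big(v\Phi_t-vc'\sum_{s<t}h_s^2\Big)
\]
is a supermartingale when stopped at $\tau$ or at the first time $\Phi_t>\beta^2$.

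On $E_0$, \eqref{eq:pot} and $V_0\succeq I$ give $\sum_{s<t}h_s^2\lesssim\ell_N$ for $t\le\min(\tau,2N)$. By Ville's inequality, w.h.p.\ the stopped process satisfies $\Phi_t\lesssim\beta\ell_N$ for all $t\le2N$ on $E_0$. The hidden constant does not depend on $c_1$. For large $c_1$ this bound is below $\beta^2$, so the level $\beta^2$ is not crossed.

\subsection{Proof of part (b)}
The map $\pi$ is bounded and Lipschitz. Hoeffding's inequality on a $1/N$-net of $D$ shows that w.h.p.
\[
\sup_{y\in D}\Big|\mu(y)-\frac1N\sum_{s<N}\pi(y+w_s)\Big|\lesssim\sqrt{\ell_N/N}\le\epsilon_N.
\]
By part (a), the residuals $\hat w_s$ defining $\hat\cD_N$ satisfy $\frac1N\sum_{s<N}|\hat w_s-w_s|^2\le\beta_N^2/N\le\epsilon_N^2$. With \eqref{eq:E0}, this shows that Lemma \ref{lem:cont} applies to $\pi_N$ with $\epsilon\lesssim\epsilon_N$.

Consider an exploitation step $t<\tau$ in round $N$. Since $y_t-y(\alpha_t)=(\theta^*-\hat\theta_t)z_t$, part (a) gives
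\begin{equation}\label{eq:aim}
|y_t-y(\alpha_t)|\le\beta_N|z_t|_{V_t^{-1}}\lesssim\epsilon_N\omega_t.
\end{equation}
It follows that $|u_t-U_{\theta^*}(x_t,y_t)|\lesssim\epsilon_N\omega_t$.

By continuity and the minimality of $\alpha_t$, we have $\alpha_t\eta\le\beta_N|z_t|_{V_t^{-1}}$. This also holds when no $\alpha$ passes the test. Both $y_t$ and $\pi_N(x_t)$ lie in $D$, so
\[
|y_t-\pi_N(x_t)|\lesssim\eta^{-1}\beta_N\min\big(1,|z_t|_{V_t^{-1}}\big)\lesssim\eta^{-1}\beta_Nh_t.
\]
The Lipschitz constant of $\Psi(x_t,\cdot)$ on $D$ is $\lesssim\omega_t$. With Lemma \ref{lem:cont}, we conclude that
\[
g_t\lesssim\epsilon_N^2\omega_t^2+\eta^{-1}\beta_N\omega_th_t.
\]
By \eqref{eq:E0} and Cauchy--Schwarz, these gaps sum to $\lesssim\sqrt N+\eta^{-1}\ell_N^{3/2}\sqrt N\lesssim L_N$ over the round.

At safe warm-up and exploration steps, $g_t\lesssim\omega_t^2$. Summing over rounds and using \eqref{eq:E0} gives $\sum_{t<T}g_t\lesssim\bar L_N$. The two regret bounds follow from Lemma \ref{lem:cost}, \eqref{eq:mart}, and $|\mathrm{OPT}_T-\E\Xi_T|\lesssim1$.

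\subsection{Proof of part (c)}
Part (a), and hence \eqref{eq:aim}, also holds at $t=\tau$. By convexity, $\Ball(y(\alpha),\alpha\eta)\subseteq D$. So an exploitation step at which some $\alpha$ passes the test is safe. At every other step of the round the algorithm aims at $\yc$, and
\[
|y_t-\yc|\le|(\hat\theta_t-\theta^*)Z_t(\yc)|+\eta/2.
\]
At $t=\tau$ the left side exceeds $\eta$. \qed

\section{Proof of Theorem \ref{thm:uniform}}

For $c_3\ge c_2$, schedule \eqref{eq:sched2} is admissible. Solving $L_N\le N$ gives the stated size of $T_0$. Minimality of $T_0$ gives $T_0<2L_{T_0/2}\le2L_{T_0}$. Since $L_N$ grows geometrically, $\bar L_N\lesssim L_N$, with a constant depending on $p$.

We have $\E\omega_t^p\le(2\kappa)^p$ and $\sum_N\ell_N^{-2}\le1$. By Markov's inequality, with probability at least $1-\delta/8$,
\begin{equation}\label{eq:max}
\omega_t\le8\kappa\Lambda_N\qquad\text{for all rounds $N$ and all }t\le2N.
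\end{equation}
For a fixed set $I$ of times, Bernstein's inequality gives w.h.p.
\[
\sum_{t\in I}\min(\omega_t,8\kappa\Lambda_N)^2-8\kappa^2|I|\lesssim\Lambda_N^2\ell_N\le L_N/c_3.
\]
Apply this to $I=\{0,\dots,2N\}$ and to $I=\mathcal I_N$. For large $c_3$, these bounds and \eqref{eq:max} imply \eqref{eq:E0}.

Next, the variables $|w_t|_P^2\mathbf 1\{|w_t|\le8\kappa\Lambda_N\}$ have mean at most $\E|w|_P^2$ and variance $\lesssim1+\Lambda_N^{4-p}$. Also $N\Lambda_N^{4-p}\le\Lambda_N^4$. Bernstein's inequality and a union bound over $T\le2N$ show that w.h.p., on \eqref{eq:max},
\[
\sum_{t<T}\big(|w_t|_P^2-\E|w|_P^2\big)\lesssim\ell_N\big(\sqrt N+\Lambda_N^2\big)\le L_N.
\]

These events, $E_0$ and $E_1$ hold together with probability at least $1-\delta-T_0\P(w\notin\cW)$. On their intersection, if $\tau$ were in round $N$, then
\[
|(\hat\theta_\tau-\theta^*)Z_\tau(\yc)|\lesssim\epsilon_N\Lambda_N\lesssim\eta/\sqrt{c_3}.
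\]
For large $c_3$ this contradicts Proposition \ref{prop}(c). So $\tau=\infty$, and part (b) gives both regret bounds. \qed

\section{Proofs of Theorems \ref{thm:converse} and \ref{thm:price}}

Write $u_t(x)$ for the control that the algorithm would use at time $t$ if it observed $x_t=x$. This is a function of $x$, the seed, and $x_0,\dots,x_{t-1}$.

\subsection{Proof of Theorem \ref{thm:converse}}
Let $\Gamma$ be the Lipschitz constant of $\log f$, so that $\int((\sqrt f)')^2\le\Gamma^2/4$. Suppose for a contradiction that $q=\int_I\P_a(\tau=\infty)\,da>0$ for some unit interval $I$.

Put $Y=(\kappa+|w|)^2$ and $m(r)=\E\min(Y,r)$. The function $r/m(r)$ is continuous, nondecreasing and unbounded, and equals $1$ at $r=1$. For $t\ge1$, choose $r_t\ge1$ with $r_t/m(r_t)=4t/q$. Let $\cE_t=\{\sum_{s<t}x_s^2<r_t\}$. For $1\le s\le\tau$ we have $x_s^2\le(\kappa+|w_{s-1}|)^2$. Markov's inequality for the truncated sum gives
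\begin{equation}\label{eq:Et}
\P_a(\{\tau\ge t\}\setminus\cE_t)\le t\,m(r_t)/r_t=q/4.
\end{equation}

Set $k=\lceil16/q\rceil$, $\Delta_t=1/((1+\Gamma)k^2\sqrt{r_t})$ and $M_t=2\kappa/\Delta_t$. Fix $x$ with $|x|>M_t$, and define
\[
\mathcal S(a)=\cE_t\cap\{ax+u_t(x)\in D\},\qquad G_x(a)=\P_a(\mathcal S(a)).
\]
The events $\mathcal S(a+j\Delta_t)$, $0\le j<k$, are disjoint because $\Delta_t|x|>2\kappa$. By Lemma \ref{lem:change}, evaluating the $j$th event under $\P_a$ instead of $\P_{a+j\Delta_t}$ changes its probability by at most $\Gamma k\Delta_t\sqrt{r_t}\le1/k$. Thus $\sum_{j<k}G_x(a+j\Delta_t)\le2$ for every $a$.

So $G_x$ has integral at most $2\Delta_t$ over any interval of length $k\Delta_t\le1$. It follows that $\int_IG_x\le4/k\le q/4$. With \eqref{eq:Et}, we obtain
\[
\int_I\P_a\big(\tau\ge t,\ ax+u_t(x)\notin D\big)\,da\ge q/2.
\]
On $\{\tau\ge t\}$ we have $|y_{t-1}|\le\kappa$, so the conditional density of $x_t$ is at least $e^{-\Gamma\kappa}f$. Integrating over $|x|>M_t$ gives
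\[
\int_I\P_a(\tau=t)\,da\ge\tfrac q2e^{-\Gamma\kappa}\,\P(|w|>M_t).
\]
The left sides sum to at most one. Since $(\kappa+M_t)^2\le Kr_t$ for a constant $K\ge1$, we get $\sum_t\P(Y>Kr_t)<\infty$.

If $4t/q<Y/(Km(Y))$, then $r_t/m(r_t)<(Y/K)/m(Y/K)$, and so $Y>Kr_t$. Counting such $t$ shows that $\E[Y/m(Y)]<\infty$. Both $m(r)$ and $r/m(r)$ are nondecreasing, so
\[
\min(Y,r)/m(r)\le Y/m(Y)\qquad\text{for all }r\ge1.
\]
The left side has mean one. It tends to zero pointwise as $r\to\infty$, because $\E Y=\infty$. This contradicts dominated convergence. \qed

\subsection{Proof of Theorem \ref{thm:price}}
Let $\P_\Delta$ be the law under dynamics $\theta_\Delta$ and noise density $f_0$. Put $v_t=u_t+x_t/2$, so that $(\theta_\Delta-\theta_0)z_t=\Delta v_t$. We have $\int((\sqrt{f_0})')^2=\pi^2/4$. By Lemma \ref{lem:change}, $\P_0$ and $\P_\Delta$ differ by less than $0.1$ on any event that is determined by the first $T'$ steps and contained in
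\[
\mathcal V=\Big\{\sum_{t<T'}v_t^2\le(16\Delta)^{-2}\Big\}.
\]

\paragraph{Safety forces exploration.}
Let $M\ge40\varrho$, $\Delta=20/M$ and $\varepsilon=M^{-p}$. Let $2\le T'\le T$ satisfy $\varepsilon T'\le1/2$. Let $\cE$ be the part of $\mathcal V$ on which $|x_t+u_t|\le2$ and $|x_t|\le3$ for all $t<T'$. Under $\P_0$, this is the event that $\mathcal V$ holds and the first $T'$ controls are safe. We claim that
\begin{equation}\label{eq:key}
\P_0(\cE)\le0.1+16\delta/(\varepsilon T').
\end{equation}

Since $\theta_\Delta z=(1+\Delta)(x+u)-\Delta x/2$, a control can be safe for both $\theta_0$ and $\theta_\Delta$ only if $|x|\le10/\Delta=M/2$. For $1\le t<T'$ and $i\in\{0,\Delta\}$, let $\mathcal U_t^i$ be the event that $u_t(x_t+M)$ is unsafe for $\theta_i$ at the state $x_t+M$. Then $\cE\subseteq\mathcal U_t^0\cup\mathcal U_t^\Delta$, and so
\[
\P_0(\mathcal U_t^0)+\P_\Delta(\mathcal U_t^\Delta)\ge\P_0(\cE)-0.1.
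\]
Now add to each $w_t$ an independent term equal to $\pm M$ with probability $\varepsilon/2$ each, and to $0$ otherwise. The new noise has mean zero and $\E|w|^p\le2^p$. With probability at least $\varepsilon/4$, the first nonzero term is $+M$ and enters $x_t$. These events are disjoint over $t$. Safety under the new noise therefore requires $\frac\varepsilon4\sum_t\P_i(\mathcal U_t^i)\le\delta$ for both $i$. Adding the two inequalities proves \eqref{eq:key}.

\paragraph{Part (b).}
Take $M=2000\varrho$ and $T'=\lfloor3\varrho^2\rfloor\ge2\varrho^2$. On a safe path under $\P_0$ we have $|v_t|\le3.5$, so $\mathcal V$ holds. Hence $\P_0(\cE)\ge1-\delta$. Now \eqref{eq:key} gives $\delta\ge0.9\,\varepsilon T'/17$, which implies the claim.

\paragraph{Exploration causes regret.}
For small $\Delta$, let $\rho$ be the root near $1/2$ of
\[
\rho+\frac1\rho=\frac HF=\frac{(1+\Delta)^2/2+1+(1+\Delta/2)^2}{1+\Delta/2}.
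\]
Then $\rho=\frac12-\frac\Delta4+O(\Delta^2)$. Let $\pi(x)$ be the projection of $\rho x$ onto $D$. Under $f_0$, this map has the property in Lemma \ref{lem:exist} with $\mu(y)=\rho y$, so it is the target map.

Put $e_t=y_t-\rho x_t$ and $d_t=y_t-y_t^*$, where stars refer to $C^*$. On a safe path, $|x_t|\le3$. There $\psi(x)=F\rho x^2/2$ up to a constant, $g_t\ge e_t^2$, and $m_t-m_t^*=2(P-F\rho)d_tw_t$. Also $d_t=\rho d_{t-1}+e_t$, so $\sum d_t^2\le9\sum e_t^2$.

Since $|w_t|\le1$, the process $\exp(s\sum d_tw_t-\frac{s^2}2\sum d_t^2)$ is a supermartingale for every real $s$. Apply it with a small constant $s$ of the appropriate sign, and use Lemma \ref{lem:cost}. Outside an event of probability $\delta+0.01$,
\begin{equation}\label{eq:lowreg}
\Reg_T\ge\tfrac12\sum_{t<T}e_t^2-O(1),\qquad e_t=(1+\Delta)v_t+(\tfrac12-\rho)x_t.
\end{equation}
Under $\P_0$ we have $e_t=v_t$.

\paragraph{Part (a).}
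Take $T'=T$. Since $\mathcal R\ge1/c$, the $O(1)$ term in \eqref{eq:lowreg} is negligible for small $c$.

Suppose first that $\mathcal R=(T/\delta)^{2/p}$. Take $\varepsilon=160\delta/T$, so that $M^2\ge\mathcal R/160$. For small $c$, the conditions of \eqref{eq:key} hold, and $\P_0(\cE)\le0.2$. So $\sum v_t^2>(M/320)^2$ with $\P_0$-probability at least $0.8-\delta$. Now apply \eqref{eq:lowreg} under $\P_0$.

Suppose next that $\mathcal R=\sqrt T$. Take $\Delta=50T^{-1/4}$, which is small and at most $1/(2\varrho)$ when $c$ is small. If $\P_0(\mathcal V)\le1/2$, apply \eqref{eq:lowreg} under $\P_0$. Otherwise $\P_\Delta(\mathcal V)\ge0.4$. Since $f_0\le1$, each event $|x_{t+1}|\ge1/4$ has conditional probability at least $1/2$. By Azuma's inequality, $\sum_{t<T}x_t^2\ge T/64$ with probability at least $0.99$. On this event and $\mathcal V$,
\[
\Big(\sum_{t<T}e_t^2\Big)^{1/2}\ge\frac\Delta5\cdot\frac{\sqrt T}8-\frac2{16\Delta}\ge T^{1/4}.
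\]
So \eqref{eq:lowreg} gives the claim with $\P_\Delta$-probability at least $0.38-\delta\ge1/3$. \qed

\section{General Lemmas}

The following facts are standard.

\begin{lemma}[cf.\ \cite{BT08}]\label{lem:scalar}
Let $m_t$ be square-integrable martingale differences and let $v>0$. With probability at least $1-\varepsilon$, for all $T$,
\[
\sum_{t<T}m_t\le\frac v2\sum_{t<T}(m_t^2+\E_tm_t^2)+\frac{\log(1/\varepsilon)}v.
\]
\end{lemma}
\begin{proof}
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp\sum_t\big(vm_t-\frac{v^2}2(m_t^2+\E_tm_t^2)\big)$ is a supermartingale. Apply Ville's inequality.
\end{proof}

\begin{lemma}[Freedman \cite{Fre75}]\label{lem:freedman}
Suppose a real martingale starts at zero, has increments bounded by $b$, and has conditional variances summing to at most $\sigma^2$. Then it ever exceeds $r$ with probability at most $\exp(-r^2/(2\sigma^2+2br/3))$.
\end{lemma}

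\begin{lemma}\label{lem:matrix}
Let $X_1,\dots,X_k$ be adapted $d\times d$ matrices with $0\preceq X_i\preceq I$ and conditional means at least $qI$. With probability at least $1-\varepsilon$, $\sum_iX_i\succeq(kq/2-\log(d/\varepsilon))I$.
\end{lemma}
\begin{proof}
By \cite[Lemma 2.1]{Tro11}, $\tr\exp\sum_i(Y_i-V_i)$ is a supermartingale whenever the symmetric matrices $Y_i$ are adapted, the $V_i$ are predictable, and $\log\E[e^{Y_i}\mid\text{past}]\preceq V_i$. Since $e^{-X_i}\preceq I-X_i/2$, we may take $Y_i=-X_i$ and $V_i=-qI/2$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:change}
Consider a scalar system whose noise density $f$ has an absolutely continuous square root with $J=\int((\sqrt f)')^2<\infty$. Let $\cE$ be an event determined by the seed and $x_0,\dots,x_t$, on which $\sum_{s<t}((\theta-\theta')z_s)^2\le b$. Then $|\P_\theta(\cE)-\P_{\theta'}(\cE)|\le\sqrt{Jb}$.
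\end{lemma}
\begin{proof}
We may assume $Jb\le1$. Let $\P'$ use dynamics $\theta'$ at step $s$ if $\sum_{i\le s}((\theta-\theta')z_i)^2\le b$, and $\theta$ otherwise. Then $\P'(\cE)=\P_{\theta'}(\cE)$.

The Hellinger affinity of $f$ and its shift by $h$ is at least $1-Jh^2/2$. Along every path, the squared shifts between $\P_\theta$ and $\P'$ sum to at most $b$. Backward induction over $s$ shows that the affinity of the two laws is at least $1-Jb/2$. Their total variation distance is therefore at most $\sqrt{Jb}$.
\end{proof}

\end{document}
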